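\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cr}{\mathcal C_{\mathrm{rand}}}
\newcommand{\Oall}{\mathcal O^{1:\infty}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\setlist{leftmargin=*,itemsep=2pt,parsep=0pt,topsep=3pt}

\title{On the Complexity of Finding Stationary Points\\
without Function Values in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many derivative queries a randomized algorithm needs to find an
$\eps$-stationary point of a function on $\R^2$ with initial gap at most one.
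For $1$-Lipschitz functions whose gradient is $L$-Lipschitz with
$L=\exp(\log^2(1/\eps))$, the answer is $\widetilde\Theta(\eps^{-2})$.
On this class, exact derivatives of all positive orders save only
polylogarithmic factors over bounded unbiased gradient estimates. With
function values, or in dimension one, $\widetilde O(\eps^{-1})$ queries
suffice. For $\beta$-H\"older gradients we prove a lower bound of
$\eps^{-2+O(\sqrt\beta)}$, so the exponent of randomized trapping is optimal
in the limit $\beta\to0$ in dimensions two and three. For every smoothness
order $\nu>1$ we prove a lower bound of
$\widetilde\Omega(\eps^{-1-1/((2\nu-1)(\nu+1))})$. Hence function values save
a polynomial factor in the plane at every order. We do not determine the exact
exponent for fixed $\nu$.
\end{abstract}

\section{Introduction}

Many optimization methods evaluate gradients but never the objective. Such a
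method can still compare two points, by integrating the gradient along a path
between them. Monte Carlo integration to accuracy $\eps$ takes $\eps^{-2}$
samples, and for a rough integrand it does not matter whether the samples are
exact or noisy. We ask whether a search for a stationary point must pay this
statistical price.

On the line it need not. Chewi, Bubeck and Salim~\cite{CBS23} showed that
$\Theta(\eps^{-1})$ randomized derivative queries are necessary and sufficient
for Lipschitz derivatives. Zhou and Suzuki~\cite{ZS26} obtained the same rate
for every class $C^{p,\beta}$. The reason is that a derivative without zeros
has constant sign, and testing a sign is cheaper than estimating a mean.

In the plane, the randomized trapping algorithm of~\cite{ZSS26} does estimate
integrals. It makes $\widetilde O(\eps^{-2\nu/(2\nu-1)})$ queries, where
$\nu=p+\beta$, whereas $\widetilde O(\eps^{-1})$ function values
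suffice~\cite{HZ23,ZSS26}. The best published lower bound is the
one-dimensional $\Omega(\eps^{-1})$, and this gap is the first open problem
of~\cite{ZS26}. The recent lower bounds in fixed dimension~\cite{ZLS26,OPW27}
allow function values, so they cannot close it. In the dimension-free setting,
exact and stochastic gradients have the same complexity for Goldstein
stationarity~\cite{Kor26}. In the plane the difficulty is topological: noise
strong enough to conceal a slope normally creates many stationary points.
We are led to ask:
\begin{center}
\emph{Can a function of two variables make its \underline{exact} gradient look
\underline{noisy}\\ without having stationary points that are easy to find?}
\end{center}

\paragraph{Our results.} It can. Table~\ref{tab} lists the resulting bounds,
from which we draw three conclusions.

\begin{table}[ht]
\centering\small
\caption{Randomized query complexity with initial gap at most one. The class
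$\mathcal L$ consists of $1$-Lipschitz functions with
$\exp(\log^2(1/\eps))$-Lipschitz gradient. H\"older constants are one, and
$\nu=p+\beta$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Class & Dimension & Oracle & Complexity\\
\midrule
$\mathcal L$ & $2$ & values & $\widetilde O(\eps^{-1})$ (Theorem~\ref{thm:upper})\\
 & $2$ & noisy gradients & $\widetilde O(\eps^{-2})$ (Theorem~\ref{thm:upper})\\
 & $\ge2$ & all derivatives & $\widetilde\Omega(\eps^{-2})$ (Theorem~\ref{thm:lip})\\
\midrule
$C^{1,\beta}$ & $2,3$ & gradients & $\widetilde O(\eps^{-2})$ \cite{ZSS26}\\
 & $\ge2$ & all derivatives & $\Omega(\eps^{-2+O(\sqrt\beta)})$ (Corollary~\ref{cor})\\
\midrule
$C^{p,\beta}$ & $1$ & derivatives & $\Theta(\eps^{-1})$ \cite{CBS23,ZS26}\\
 & $2$ & values & $\widetilde O(\eps^{-1})$ \cite{HZ23,ZSS26}\\
 & $2$ & gradients & $\widetilde O(\eps^{-1-\frac1{2\nu-1}})$ \cite{ZSS26}\\
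 & $\ge2$ & all derivatives &
 $\widetilde\Omega(\eps^{-1-\frac1{(2\nu-1)(\nu+1)}})$ (Theorem~\ref{thm:holder})\\
\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item \textbf{Exact derivatives can be as weak as noisy gradients.}
On the class $\mathcal L$ in the plane, both oracles have complexity
$\widetilde\Theta(\eps^{-2})$. On the line, exact derivatives give
$O(\eps^{-1})$. The statistical price is therefore first charged in dimension
two.

\item \textbf{Asymptotic optimality of randomized trapping.}
As $\beta\to0$, the optimal derivative-only exponent for $C^{1,\beta}$ tends
to $2$ in dimensions two and three. The exponent $2$ was conjectured
in~\cite{CBS23} for $\beta=1$ in the plane and refuted in~\cite{ZSS26}. It is
correct at the other end of the H\"older scale.

\item \textbf{The one-dimensional rate fails in the plane at every order.}
For each $\nu>1$, randomized derivative-only algorithms are polynomially
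slower than deterministic algorithms with function values. Smoothness now
also matters for randomized algorithms: $C^{1,1}$ requires
$\widetilde\Omega(\eps^{-10/9})$ gradient queries, while
$\widetilde O(\eps^{-12/11})$ suffice for $C^{5,1}$.
\end{enumerate}

\section{Preliminaries}

\paragraph{Function classes and stationarity.}
All objectives $f:\R^d\to\R$ satisfy $f(0)-\inf f\le1$. The class
$\mathcal L_d(L)$ contains those with $|\nabla f|\le1$ and $L$-Lipschitz
gradient. For an integer $p\ge1$ and $\beta\in(0,1]$, the class
$\mathcal F_d^{p,\beta}$ contains those with
\[
[\nabla^pf]_\beta:=\sup_{z\ne z'}
\frac{\|\nabla^pf(z)-\nabla^pf(z')\|}{|z-z'|^\beta}\le1 .
\]
We write $\nu:=p+\beta$. The goal is a point $z$ with $|\nabla f(z)|<\eps$.

\paragraph{Oracle models and query complexity.}
Our lower bounds use the oracle
$\Oall_f(z):=(\nabla f(z),\nabla^2f(z),\dots)$, with the promise that
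$f\in C^\infty$. They thus apply to every oracle that returns only some of
these derivatives. As in~\cite{ZS26}, $\Cr(\eps;\mathcal F,\mathcal O)$ is the
least worst-case query budget of a randomized algorithm that succeeds with
probability at least $1/2$ on each $f\in\mathcal F$. On any other input we cut
the algorithm off at its budget. Adding unused coordinates carries a lower
bound from $d=2$ to every $d\ge2$, so all constructions are planar. The
letters $c,C$ denote positive constants that may change from line to line.
They are absolute, except in Section~\ref{sec:holder} and
Appendix~\ref{app:holder}, where they depend on $p$ and $\beta$.

We use the following rescaling from~\cite{CBS23,ZS26}, which is the chain rule.

\begin{lemma}[\bf Normalization]\label{lem:norm}
Suppose $[\nabla^pf]_\beta\le M$ and $f(0)-\inf f\le\Delta$. Then
$z\mapsto f((\Delta/M)^{1/\nu}z)/\Delta$ lies in $\mathcal F_d^{p,\beta}$, and
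its gradients are those of $f$ divided by $M^{1/\nu}\Delta^{1-1/\nu}$.
\end{lemma}

\section{Lower Bound for Lipschitz Functions}\label{sec:lip}

Our main theorem shows that the exponent approaches $2$ as the bound on the
curvature is relaxed.

\begin{theorem}[\bf Lipschitz lower bound]\label{thm:lip}
There are absolute constants $c,C>0$ such that, for all $d\ge2$,
$0<\eps\le c$ and $A\ge C$,
\[
\Cr\big(\eps;\mathcal L_d(\eps^{-A}),\Oall\big)
\ge\frac{c\,\eps^{-2+C/A}}{\log(1/\eps)} .
\]
\end{theorem}

The choice $A=\log(1/\eps)$ gives $\Omega(\eps^{-2}/\log(1/\eps))$, which
Theorem~\ref{thm:upper} matches for $d=2$ up to polylogarithmic factors.
The bound also applies to finding $(\delta,\eps/2)$-Goldstein stationary
points with $\delta<\eps^{A+1}/2$, because on this class such points are
$\eps$-stationary. A constant $A$ gives the following.

\begin{corollary}[\bf Small H\"older exponents]\label{cor}
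There is an absolute constant $C$ such that, for all $d\ge2$,
$\beta\in(0,1]$ and $0<\eps\le\eps_\beta$, we have
$\Cr(\eps;\mathcal F_d^{1,\beta},\Oall)\ge\eps^{-2+C\sqrt\beta}$.
\end{corollary}

\subsection{Hard Family}

Noise can be added safely wherever a function is steep. We therefore move all
useful information onto steep walls. The obstacle is the floor of a valley,
whose slope cannot be masked. We hide the floor in a thin random channel, in
the spirit of~\cite{Vav93}, and cover the rest of the valley with steep
transverse corrugations. Their troughs and crests are smaller valleys and
ridges, whose slopes would lead an algorithm to the channel. We hide those
slopes by recursion. The key point is that neither the largest nor the
smallest gradient deteriorates with the depth of the recursion.

Fix an integer $G$ and a real $s$ with $s_0\le s\le G^{1/4}$, where $s_0$ is a
large absolute constant. Set
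\[
W(y):=(|y|-4)_+,\qquad h:=G^{-8},\qquad r:=G^{-17},\qquad \ell:=G^{-19}.
\]
Let $\rho\in\{0,\pm1,\pm s\}$ and let $I$ be an open interval, with $I=\R$ if
$\rho=0$. We define a Lipschitz function $v_k[\rho,I,\omega]$ on $\R^2$, the
\emph{valley} of depth $k$ and slope $\rho$. Here $\omega$ is a family of
independent random variables, each attached to a point of $\R$. Its law
depends on neither $\rho$ nor $I$. We start from $v_0(x,y):=\rho x+GW(y)$.
For $k\ge1$ there are three steps.

\paragraph{Step 1: a channel and a decoy.}
Let $\gamma$ interpolate linearly between independent $\mathrm{Unif}[1,2]$
values attached to $4s\Z$. Let $\phi$ do the same with $\mathrm{Unif}[0,h]$
values attached to $h\Z$. Let $a_n$, attached to $n/s$, be uniform on the
middle third of $[n/s,(n+1)/s]$. Write $d_I(x):=\dist(x,\R\setminus I)$, which
is $+\infty$ if $I=\R$.

Whenever $d_I(n/s)\ge200$, call $[a_n+s^{-2},a_{n+1}-s^{-2}]$ a
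\emph{stretch}. Its first and last subintervals of length $s^{-2}$ are its
\emph{ramps}. Define two continuous functions:
\begin{itemize}
\item $m$ is $0$ outside the stretches, linear on the ramps, and $1$ on the
rest of each stretch;
\item $H$ equals $\rho x+5$ at the left end of each stretch, and has slope
$4s^2$ on the ramps and slope $4$ between them. After the stretch it returns
linearly to $\rho x+5$ over a length $2s^{-2}$. Elsewhere $H=\rho x+5$.
\end{itemize}
With $b:=(1-m)\gamma+m\phi$, put
\[
P_1:=\rho x+s|y-\gamma(x)|,\qquad P_2:=H(x)+|y-b(x)|,\qquad
P:=\min\{P_1,P_2\}.
\]
The channel $P_1$ carries the true slope. The decoy $P_2$ shows a slope
unrelated to $\rho$, and it moves into the channel whenever its height must be
reset.

We have $3\le H-\rho x\le15$. Hence $P_1=P_2$ exactly on two graphs
$y=\gamma_\pm(x)$, one on each side of $\gamma$, and
$|\gamma_\pm-\gamma|\le20/s$. Let $\eta(x):=\min\{1,(d_I(x)-1)_+/100\}$ and
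$\kappa(y):=\min\{1,(6-|y|)_+\}$, and set
\[
\bar P:=\rho x+GW(y)+\eta(x)\kappa(y)\,(P-\rho x).
\]

\paragraph{Step 2: corrugation.}
Let $\Sigma$ be the union of the graphs of $\gamma,\gamma_+,\gamma_-,b$ and the
sets $\{|y|\ge6\}$ and $\{d_I(x)\le120\}$. Put
$\theta:=\min\{1,(\dist(\cdot,\Sigma)/r-1)_+\}$ and $x_i:=20\ell i$. Let
$\pi(x)$ equal $x_i$ for $|x-x_i|\le7\ell$ and be linear in between. Let
\[
T(x):=(-1)^i\ell\,\big(W((x-x_i)/\ell)-6\big)\qquad\text{for }|x-x_i|\le10\ell,
\]
and define
\begin{equation}\label{eq:V}
V(x,y):=\bar P(x,y)+\theta(x,y)\big(\bar P(\pi(x),y)-\bar P(x,y)+GT(x)\big).
\end{equation}

\paragraph{Step 3: recursion.}
Attach to each $x_i$ an independent family $\omega^i$ of depth $k-1$. Let
$J\subset(-4,4)$ be a maximal interval on which $\dist((x_i,y),\Sigma)>3r$.
On $J$, the slope $\partial_yP(x_i,y)$ is a constant
$\rho_J\in\{\pm1,\pm s\}$. On the rectangle $[x_i-7\ell,x_i+7\ell]\times J$,
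\[
V=\text{const}+\rho_Jy+(-1)^i\ell\,GW((x-x_i)/\ell).
\]
We obtain $v_k$ by replacing $V$ on every such rectangle with the same
constant plus
\begin{equation}\label{eq:child}
(-1)^i\ell\;v_{k-1}\big[(-1)^i\rho_J,\,J/\ell,\,\omega^i\big]
\Big(\frac y\ell,\frac{x-x_i}\ell\Big).
\end{equation}
We call these functions the \emph{children} of $v_k$. The hard instance is
$v_k[0,\R,\omega]$, smoothed and with noise added on its steep parts.

\subsection{Properties and Proof Sketch}

A function $v$ is \emph{$\delta$-sloped} at $z$ if some unit vector $e$
satisfies $\partial_ev\ge1/3$ almost everywhere on the disc of radius $\delta$
about $z$. Two functions $v,\tilde v$ \emph{$\delta$-match} at $z$ if one of
the following holds on that disc:
\begin{itemize}[leftmargin=3em]
\item[(M1)] $v-\tilde v$ is constant;
\item[(M2)] almost everywhere, $|\nabla(v-\tilde v)|\le s^3$ and
$\partial_ev,\partial_e\tilde v\ge G/2$ for one unit vector $e$.
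\end{itemize}
Given a coupling $(\omega,\tilde\omega)$, possibly with auxiliary randomness,
a random set $B\subset\R^2$ is \emph{$\tau$-hidden} if there are random
weights $w(z)>0$ such that, for every $z$,
\begin{equation}\label{eq:hidden}
\E\big[w(z)\mathbf 1_B(z)\mid\omega\big]\le\tau,\qquad
\E\big[w(z)^{-1}\mathbf 1_B(z)\mid\tilde\omega\big]\le\tau .
\end{equation}
This is a weighted form of the relational adversary condition~\cite{Aar06}.
The next two lemmas are proved in Appendices~\ref{app:valley}
and~\ref{app:noise}.

\begin{lemma}[\bf Properties of the hard family]\label{lem:valley}
Let $\delta_k:=\ell^k/10$. The following hold with constants independent of
$k$.
\begin{enumerate}
\item \textbf{Regularity.} The valley $v_k$ is $CG$-Lipschitz and
$|v_k-v_0|\le C$. Moreover, $v_k=v_0$ unless $|y|\le6$ and $d_I(x)\ge1$.
\item \textbf{Locality.} The value $v_k(x,y)$ depends on $I$ and $\omega$ only
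through their parts in $[x-5s,x+5s]$.
\item \textbf{Localization of stationary points.} If $\rho\ne0$, then $v_k$ is
$\delta_k$-sloped everywhere. If $\rho=0$ and $k\ge1$, it is
$\delta_k$-sloped wherever $|y-\gamma(x)|>1/s$.
\item \textbf{Indistinguishability.} For all
$\rho,\tilde\rho\in\{0,\pm1,\pm s\}$ there is a coupling under which
$v_k[\rho,\R,\omega]$ and $v_k[\tilde\rho,\R,\tilde\omega]$ $\delta_k$-match
outside an $(s^{-k/4}+G^{-3})$-hidden set. If $k\ge1$, then $\tilde\gamma$ is
independent of $\omega$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\bf Noise on steep parts]\label{lem:noise}
Let $0<\delta\le1/G$. To each $CG$-Lipschitz function $v$ one can associate a
random $f_v\in C^\infty(\R^2)$ with the following properties.
\begin{enumerate}
\item Always $|f_v-v|\le C$, $|\nabla f_v|\le CG$ and
$\|\nabla^2f_v\|\le CG^9/\delta$. Also $|\nabla f_v|\ge1/4$ wherever $v$ is
$\delta$-sloped.
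\item Let $v,\tilde v$ $\delta$-match outside a fixed set $B$. Run an
algorithm with $Q\le G^2$ queries to $\Oall$, and stop it as soon as it selects
a query in $B$. Its stopped transcripts on $f_v$ and $f_{\tilde v}$ are within
total variation distance $C(s^3\sqrt{Q\log G}+1)/G$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lip}]
Take $G\asymp1/\eps$ and $k\asymp\log G/\log s$, and couple two valleys of
slope zero. By Lemma~\ref{lem:valley}, $G^2$ queries are unlikely to reach a
point where they do not match. By Lemma~\ref{lem:noise}, the two runs then
agree for about $G^2/(s^6\log G)$ queries. The two channels are independent,
so a common output is unlikely to lie in the second one. The curvature is
$G^{O(k)}$, and the choice $s=\eps^{-C/A}$ gives the theorem.
Appendix~\ref{app:lip} contains the details.
\end{proof}

\section{Lower Bound for Every Order of Smoothness}\label{sec:holder}

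The preceding construction uses too many length scales to be useful unless
$\nu$ is close to one. A construction with a single layer of noise covers all
orders.

\begin{theorem}[\bf H\"older lower bound]\label{thm:holder}
Let $p\ge1$, $\beta\in(0,1]$ and $\nu=p+\beta$. There is $c_{p,\beta}>0$ such
that, for all $d\ge2$ and $0<\eps\le c_{p,\beta}$,
\[
\Cr\big(\eps;\mathcal F_d^{p,\beta},\Oall\big)\ge
c_{p,\beta}\,\frac{\eps^{-1-\frac1{(2\nu-1)(\nu+1)}}}{\log^3(1/\eps)} .
\]
\end{theorem}

For $d=2$, \cite[Theorems 3.1 and 4.1]{ZSS26} solve the same problem with
$\widetilde O(\eps^{-1})$ function values deterministically, and with
$\widetilde O(\eps^{-1-1/(2\nu-1)})$ gradients using randomness.

\subsection{Hard Family}

We use the periodic sawtooth of~\cite{CBS23,ZS26} in both variables. The
sawtooth in $x$ hides the stationary points in one of $m$ cells. The sawtooth
in $y$ keeps $\partial_yf\ne0$ outside thin strips. Off these strips we may
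add noise in $x$, which makes each cell expensive to test. The strips follow a
multiscale unpredictable path, an idea from~\cite{BPP98,BM20}.

Let $m$ be a large integer, let $q=2^K$ satisfy $m^{2\nu}\le q<2m^{2\nu}$ with
$K$ an integer, and put $\Lambda:=3\sqrt K$. For $j\in[m]$, \emph{cell $j$} is
the set where $x\bmod m\in[j-1,j)$. Fix a smooth nondecreasing $\Phi$ with
$\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$.

Split the indices $0\le i<m^2q$ into consecutive blocks of size $q$. Draw
independent standard Gaussians and subtract from each its block average,
obtaining $\zeta_i$. Let $\mathcal I_j$ be the set of indices with
$i/(mq)\in[j-1,j)$. For $x\in[0,m]$, put
\[
N(x):=\frac1{\sqrt q}\sum_i\zeta_i\Phi(mqx-i),\qquad
F_j(x):=-x+\frac1q\sum_{i\in\mathcal I_j}\Phi(mqx-i),
\]
and extend both with period $m$. For $t\in[0,1]$, put
\begin{align*}
\chi(t)&:=1-\Phi(qt)+\Phi(qt-2),\\
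S(t)&:=t+\Lambda\Phi(qt)-(2\Lambda+1)\Phi(qt-1)+\Lambda\Phi(qt-2),
\end{align*}
and extend both with period $1$. All four extensions are smooth.

Fix $\psi\in C_c^\infty((-1,1))$ with $\psi=1$ on $[-\frac12,\frac12]$, and let
\[
\gamma(x):=\sum_{k=0}^K2^{-k}\sum_{i\in\Z}U_{k,i}\,\psi(2^kx-i).
\]
The $U_{k,i}$ are uniform on $[0,c/K]$ and independent, except that
$U_{k,i+m2^k}=U_{k,i}$. We choose $c$ so that $|\gamma'|\le1/2$. The hard
instances are
\[
f_j(x,y):=F_j(x)+\gamma(x)+S(y-\gamma(x))+\chi(y-\gamma(x))\,N(x).
\]
For comparison, define $f_0$ in the same way with $F_0(x):=-x$ on $\R$ and
$\mathcal I_0:=\varnothing$. A query is a \emph{hit} if
$(y-\gamma(x))\bmod1\in[0,3/q]$, and a \emph{miss} otherwise.

\subsection{Properties and Proof Sketch}

Appendix~\ref{app:holder} proves the following lemma and the theorem.

\begin{lemma}[\bf Properties of the hard family]\label{lem:saw}\leavevmode
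\begin{enumerate}
\item \textbf{Regularity and localization.} With probability at least $0.9$,
every $j\in[m]$ satisfies $[\nabla^pf_j]_\beta\le C\Lambda q^\nu$ and
$f_j(0)-\inf f_j\le Cm$, and $|\nabla f_j|\ge1/3$ outside cell $j$.
\item \textbf{Oracle values.} The replies for $f_j$ and $f_0$ agree outside
cell $j$. On a miss, the reply is a fixed function of $x$ and
$\xi_i:=\zeta_i+q^{-1/2}\mathbf 1\{i\in\mathcal I_j\}$, where
$i=\lfloor mqx\rfloor\bmod m^2q$.
\item \textbf{Unpredictability.} If an algorithm makes $Q$ queries to $f_0$,
the expected number of cells containing a hit is at most $CK^2Q/q+m/10$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:holder}]
An algorithm can test a cell by scoring a hit there, which costs about
$q/K^2$ queries. It can also detect the shift $q^{-1/2}$ in the noise, which
costs about $q$ queries. It must test a constant fraction of the cells, so
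$Q\gtrsim mq/K^2$. Lemma~\ref{lem:norm} turns this into the stated bound.
\end{proof}

\section{Upper Bounds for Lipschitz Functions}\label{sec:upper}

To see that Theorem~\ref{thm:lip} is nearly tight, we need an algorithm whose
cost depends only polylogarithmically on $L$. The trapping scheme
of~\cite{BM20,HZ23}, combined with line integration as in~\cite{ZSS26},
provides one. Only its specialization to $\mathcal L_2(L)$ is ours.

\begin{theorem}[\bf Lipschitz upper bounds]\label{thm:upper}
Let $L\ge1$, $0<\eps\le1/2$ and $\lambda:=\log(2L/\eps)$. On
$\mathcal L_2(L)$, a deterministic algorithm finds an $\eps$-stationary point
with $O(\eps^{-1}\lambda^2)$ function values. A randomized algorithm does so
with probability at least $1/2$ from $O(\eps^{-2}\lambda^4)$ gradients. This
remains true if the replies are independent unbiased gradient estimates of
norm at most $2$.
\end{theorem}

\paragraph{Algorithm.}
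Keep a rectangle and a point inside it. In each round, approximate $f$ on the
two segments that trisect the longer side, move the point if a sufficiently
lower one appears, and discard a third of the rectangle.
Appendix~\ref{app:upper} gives the analysis.

On $\mathcal L_1(L)$, the random search of~\cite{CBS23} needs only
$O(\eps^{-1}+\lambda)$ exact derivatives. Indeed, assume $f'(0)\le-\eps$.
Since $\int_0^{2/\eps}(f'+\eps)\ge1$ and $f'+\eps\le2$, a uniform point of
$[0,2/\eps]$ has $f'>-\eps$ with probability at least $\eps/4$. Bisection
then finishes the search.

\section{Conclusion}

A function of two variables can make its exact derivatives as uninformative as
noisy samples while keeping its stationary points hidden. This determines, up
to polylogarithmic factors, the planar derivative-only complexity for
Lipschitz functions with curvature $\exp(\log^2(1/\eps))$. It also determines
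the limiting exponent for $C^{1,\beta}$ as $\beta\to0$ in dimensions two and
three.

For a fixed order $\nu$, our answer to the question of~\cite{ZS26} is partial.
The planar exponent exceeds one by at least $1/((2\nu-1)(\nu+1))$ and by at
most $1/(2\nu-1)$. Our arguments do not close this gap.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proofs in Section~\ref{sec:lip}}

\subsection{Proof of Lemma~\ref{lem:valley}}\label{app:valley}

We argue by induction on $k$. For $k=0$ all claims are immediate, since $\R^2$
is $1$-hidden. Let $k\ge1$. The definitions give
\[
|\gamma'|\le\tfrac1{4s},\qquad|\phi'|\le1,\qquad|b'|\le2s^2+2,\qquad
|P-\rho x|\le23\ \text{ for }|y|\le6 .
\]
The function $\bar P-GW$ and the four graphs in $\Sigma$ are
$Cs^2$-Lipschitz. On a stretch, $\partial_xP_2\ge H'-|b'|\ge3$, because
$b=\phi$ between the ramps. The bracket in~\eqref{eq:V} is $O(G\ell)$, so the
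term of $\nabla V$ containing $\nabla\theta$ is $O(G\ell/r)=O(1/G)$.

\paragraph{Regularity and locality.}
These estimates show that $V$ is $CG$-Lipschitz and $|V-v_0|\le24$. By
induction, a child changes $V$ by at most $C\ell$, and only at distance at
least $\ell$ from the boundary of its rectangle. The
rescaling~\eqref{eq:child} preserves gradient norms. Thus neither constant
grows with $k$. The support claim follows from the cutoffs
$\eta,\kappa,\theta$. Each ingredient evaluated at $x$ uses only data within
distance $5s$ of $x$.

\paragraph{Localization.}
Fix $z=(x,y)$ and let $D$ be the disc of radius $\delta_k$ about $z$. If a
child changes $V$ somewhere in $D$, then $D$ lies in its rectangle. Every child
has nonzero slope, so the induction hypothesis applies. Otherwise $v_k=V$ on
$D$.

On any disc disjoint from $\Sigma$, the derivative $\partial_y\bar P$ has
constant sign and magnitude at least $1$. If $\dist(z,\Sigma)\ge r/2$, then
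on $D$ the derivative $\partial_yV$ is within $O(1/G)$ of a convex combination
of two such values. So $V$ is sloped at $z$.

If $\dist(z,\Sigma)<r/2$, then $V=\bar P$ on $D$. We use the first of the
following cases that applies. In the last three, $\bar P=P$ on $D$.
\begin{enumerate}[label=(\alph*)]
\item $d_I(x)\le140$. Then $\rho\ne0$ and
$P-\rho x=\min\{s|y-\gamma|,5+|y-\gamma|\}$ on $D$. Hence
$\sgn(\rho)\partial_x\bar P\ge1-\frac14-\frac{23}{100}>\frac12$.
\item $|y|\ge3.5$. Then $\sgn(y)\partial_y\bar P\ge1$.
\item $|y-\gamma(x)|\le1/s$. Then $P=P_1$ on $D$, and
$\sgn(\rho)\partial_xP\ge3/4$ if $\rho\ne0$. For $\rho=0$ nothing is claimed.
\item $D$ lies over a stretch. Let $\varsigma:=\sgn(y-\gamma(x))$. Along the
vector $(1,2\varsigma)$, the derivative of $P_1$ is at least $s-\frac14$ and
that of $P_2$ is at least $1$. So $P$ has slope at least $1/\sqrt5$ in this
direction.
\item Otherwise $m\le2\delta_ks^2$ on $D$, so
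$|b-\gamma|\le\frac1{4s}<|y-\gamma|$ there. Both $\varsigma\partial_yP_1$ and
$\varsigma\partial_yP_2$ are then at least $1$.
\end{enumerate}

\paragraph{Indistinguishability: the coupling.}
Tildes mark the objects of the second valley, and $v,\tilde v$ denote the two
valleys. The coupling has two stages.

In the first stage, draw $\gamma,\tilde\gamma,(a_n),(\tilde a_n)$ and
$R\sim\mathrm{Unif}[3s^{-2},4s^{-2}]$ independently. Let $X$ be the union of
the intervals $[a_n-R,a_n+R]$ and $[\tilde a_n-R,\tilde a_n+R]$. The functions
$\phi,\tilde\phi$ receive independent values at nodes in $X$ and equal values
at all other nodes.

In the second stage, consider for each $i$ the maximal intervals
$J\subset(-4,4)$ on which $\dist((x_i,y),\Sigma\cup\tilde\Sigma)>3r$. Call $J$
\emph{disputed} if $\partial_yP(x_i,\cdot)\ne\partial_y\tilde P(x_i,\cdot)$ on
it. For each disputed $J$, draw an independent copy of the depth-$(k-1)$
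coupling for the slopes of the two children. Use it for the variables of
$\omega^i,\tilde\omega^i$ attached to $J/\ell$. Give all remaining variables
equal values on the two sides.

Whatever the outcome of the first stage, the second-stage variables of each
side have their prescribed product law. Thus both marginals are correct, and
the second-stage variables of either side are independent of the entire first
stage. In particular, $\tilde\gamma$ and $(\tilde a_n)$ are independent of
$\omega$, and symmetrically.

\paragraph{Indistinguishability: the hidden set.}
We use two consequences of~\eqref{eq:hidden}. First, hiddenness parameters add
under unions. Second, if $\PP(z\in B\mid\omega)\le u$ for all $z$, then $B$ is
$\sqrt u$-hidden, with $w=u^{-1/2}$. The same holds for $\tilde\omega$, with
$w=u^{1/2}$.

Choose $r_1=Cs^2r$ so that a point within distance $5r$ of one of the eight
graphs is within vertical distance $r_1$ of it. Let $B_0$ consist of the
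points $(x,y)$ of three kinds.
\begin{enumerate}[label=(\roman*)]
\item $y$ is within $r_1$ of one of
$\gamma(x),\gamma_\pm(x),\tilde\gamma(x),\tilde\gamma_\pm(x)$.
\item $x$ is within $2h$ of some $a_n\pm R$ or $\tilde a_n\pm R$.
\item (ii) fails, $x\in X$, and $y$ is within $r_1$ of $b(x)$ or $\tilde b(x)$.
\end{enumerate}
Condition on $\omega$. The variable $\tilde\gamma(x)$ has density at most $2$,
and $\tilde\gamma_\pm(x)$ increases with it at rate at least $(s-1)/(s+1)$.
So the tilde part of (i) has probability $O(r_1)$. By the choice of $R$, (ii)
has probability $O(hs^2)$. In (iii), both nodes next to $x$ lie in $X$. Then
$\tilde b(x)$ is a convex combination of the fresh variables $\tilde\gamma(x)$
and $\tilde\phi(x)$, and its density is at most $4/h$. So the tilde part of
(iii) has probability $O(r_1/h)$. All three probabilities are $O(G^{-7})$. The
other parts are symmetric, so $B_0$ is $\frac12G^{-3}$-hidden.

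For $z=(x,y)$, let $x_i$ be the nearest center. Let $E$ be the set of $z$ for
which $y$ lies in a disputed interval of the line $x=x_i$. If $z\in E$, then
either $y$ is within $20/s$ of $\gamma(x_i)$ or $\tilde\gamma(x_i)$, or $x_i$
is within $5s^{-2}$ of some $a_n$ or $\tilde a_n$. Each of these four events
has probability $O(1/s)$ given the other side. So $E$ is $Cs^{-1/2}$-hidden,
with weights $w_E$ that depend only on the first stage.

Let $B_1$ be the set of $z\in E$ whose rescaled position
$(y/\ell,(x-x_i)/\ell)$ lies in the hidden set of the corresponding copy. Give
$z$ the product of $w_E(z)$ and its weight in that copy. Write
$\tau_{k-1}:=s^{-(k-1)/4}+G^{-3}$.

Condition on $\omega$ and the whole first stage. This reveals only part of the
first marginal of the copy. By induction, the second factor times the
indicator of the copy's hidden set has conditional expectation at most
$\tau_{k-1}$. Now average over the first stage given $\omega$. This proves the
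first inequality of~\eqref{eq:hidden} for $B_1$, with parameter
$Cs^{-1/2}\tau_{k-1}$. The second is symmetric. Since $s\ge s_0$,
\[
Cs^{-1/2}\tau_{k-1}+\tfrac12G^{-3}\le s^{-k/4}+G^{-3}.
\]
So $B:=B_0\cup B_1$ is hidden with the required parameter.

\paragraph{Indistinguishability: matching.}
Let $z=(x,y)\notin B$. We again use the first case that applies.
\begin{enumerate}[label=(\alph*)]
\item $|y|\ge4.5$. Near $z$ there are no children and $\theta=\tilde\theta$.
By~\eqref{eq:V}, both valleys have $\sgn(y)\partial_y\ge G/2$. The terms $GW$
and $GT$ cancel in their difference, whose gradient is $O(s^2)$. So (M2)
holds.

\item $\dist(z,\Sigma\cup\tilde\Sigma)\le5r$. As $z\notin B_0$, the nearby
graph is $b$ or $\tilde b$, and $\dist(x,X)>2h$. On the disc of radius $h/2$
about $z$ we then have $b=\tilde b=\phi$ and $H'=\tilde H'=4$. Both channels
avoid this disc. Hence on it $P-\tilde P$ is constant, $\Sigma=\tilde\Sigma$,
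and no interval is disputed. By locality of the children, (M1) holds.

\item $|x-x_i|\ge6.5\ell$ for all $i$. Near $z$ we have
$v=\bar P(\pi(x),y)+GT(x)$, and likewise for $\tilde v$. Also $T'$ is constant
there and equal to $\pm1$. So (M2) holds in the direction $(T',0)$.

\item $|x-x_i|<6.5\ell$ and $z\notin E$. Near $z$, $\theta=\tilde\theta=1$ and
$V-\tilde V$ is constant. Within distance $r$ of $y$, the intervals of the
children on the line $x=x_i$ coincide, as do their slopes and variables.
Since $5s\ell<r/2$, locality gives (M1).

\item $|x-x_i|<6.5\ell$ and $z\in E$. The disputed interval contains
$[y-r,y+r]$. By locality, $v$ and $\tilde v$ agree near $z$, up to constants,
with the rescaled infinite valleys of the corresponding copy. These match
because $z\notin B_1$. The rescaling preserves (M1) and (M2) and turns
$\delta_{k-1}$ into $\delta_k$.\qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

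\paragraph{Construction.}
Let $\bar v$ be $v$ mollified at radius $\delta/4$, so that
$\|\nabla^2\bar v\|\le CG/\delta$. Put
\[
\chi:=\min\{1,(8|\nabla\bar v|/G-1)_+\},\quad\mu:=\delta G^{-8},\quad
N:=G^5,\quad\Lambda:=6\sqrt{\log G},\quad\sigma:=c_0G/\Lambda,
\]
where $c_0$ is a small constant. The cutoff $\chi$ is $(C/\delta)$-Lipschitz.

Fix a nonnegative $\psi\in C_c^\infty((-2,2)^2)$ with
$\sum_{n\in\Z^2}\psi(z-n)=1$ and $\sum_nn\,\psi(z-n)=z$. A symmetrically
mollified product of hat functions will do. For $j\in\Z^2$ and $t\in\{1,2\}$,
let $S_j^t$ be a standard Gaussian random walk on the integers of
$[(j_t-2)N,(j_t+2)N]$, started from $0$. Let $\xi_n$, $n\in\Z^2$, be standard
Gaussians. All of these are independent. Define
\begin{align*}
Z_n&:=\xi_n+\sum_j\psi(n/N-j)\big(S_j^1(n_1)+S_j^2(n_2)\big),\\
Y_n&:=\bar v(\mu n)+\mu\sigma\chi(\mu n)Z_n,\qquad
f_v(z):=\sum_nY_n\,\psi(z/\mu-n).
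\end{align*}
In these formulas, each $\xi_n$ and each increment of a walk is first clipped
to $[-\Lambda,\Lambda]$.

\paragraph{Part 1.}
We have $|Z_n|\le CN\Lambda$, and adjacent values of $Z$ differ by at most
$C\Lambda$. Since $N\mu\le\delta$, adjacent values of $\chi Z$ also differ by
at most $C\Lambda$. So adjacent values of $Y$ differ by at most $CG\mu$. The
three upper bounds follow.

Because $\psi$ reproduces affine functions, $\nabla f_v(z)$ equals
$\nabla\bar v(z)+O(G^{-7})$ plus a noise term of norm at most $Cc_0G$. The
noise term vanishes unless $\chi>0$ at a node within $O(\mu)$ of $z$. In that
case $|\nabla\bar v(z)|\ge G/9$, and so $|\nabla f_v(z)|\ge G/10$ for small
$c_0$. Finally, $|\nabla\bar v(z)|\ge1/3$ wherever $v$ is $\delta$-sloped.

\paragraph{Part 2.}
We first remove the clipping. Group the variables of $S_j^1,S_j^2$ with the
$\xi_n$ for which $\lfloor n/N\rfloor=j$. Each query involves $O(1)$ groups of
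$O(N^2)$ variables. A group is independent of the past when it is first
involved. So clipping affects the run with probability at most
$CQN^2e^{-\Lambda^2/2}\le C/G$.

All derivatives of $f_v$ at $z$ are determined by the differences of $Y$ along
$O(1)$ lattice edges near $z/\mu$. We reveal these differences instead. Let
$D$ be the mollification of $\tilde v-v$. Within distance $\delta/2$ of a query
outside $B$, there are two possibilities. Under (M1), $\nabla D=0$ and the two
cutoffs $\chi$ agree. Under (M2), $|\nabla D|\le s^3$ and both cutoffs equal
$1$. In either case the two experiments observe the same linear functionals of
the Gaussian variables, with offsets that differ by the increments of $D$.

We claim that for any $Q$ queries outside $B$, some shift $u$ of the Gaussian
variables reproduces all these differences and satisfies
\begin{equation}\label{eq:shift}
|u|^2\le CQs^6/\sigma^2 .
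\end{equation}
Suppose a revealed edge in direction $t$ lies in the square
$Nj+[-2N,2N]^2$. Then shift the corresponding increment of $S_j^t$ by
$\partial_tD(\mu Nj)/\sigma$. Each increment is shifted only once, however
many edges use it. These are $O(Q)$ shifts of size at most $s^3/\sigma$. They
vanish for every square that contains an edge of an (M1) query.

Let $g_n$ be the resulting change in $\mu\sigma Z_n$. Along any revealed edge,
the residual $D(\mu n)-g_n$ changes by at most
\[
C\mu\big(Qs^3/N+N\mu G/\delta\big)\le C\mu G^{-2}.
\]
The first term comes from the variation of $\psi(n/N-j)$ and the second from
the variation of $\nabla D$.

Now consider a connected component of the revealed edges. It has $O(Q)$ edges,
and thus diameter less than $\delta/4$ in the plane. If all its queries satisfy
(M1), then $D$ is constant on it and $g=0$, so nothing more is needed.
Otherwise $\chi=1$ on the whole component. We then shift each of its $\xi_n$ by
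$O(QG^{-2}/\sigma)=O(1/\sigma)$ to make the residual constant. This
proves~\eqref{eq:shift}.

Finally, orthonormalize the observed functionals in the order in which they are
chosen, obtaining $e_1,e_2,\dots$. By the claim, a linearly dependent
observation is the same function of the past in both experiments. Given the
past, the $t$-th new observation is a unit-variance Gaussian whose means in
the two experiments differ by $\langle e_t,u\rangle$. By the chain rule and
Bessel's inequality, the Kullback--Leibler divergence of the stopped
transcripts is at most $CQs^6/\sigma^2$. Pinsker's inequality completes the
proof.\qed

\subsection{Proof of Theorem~\ref{thm:lip} and Corollary~\ref{cor}}
\label{app:lip}

\paragraph{Query counting.}
Let $k:=\lceil12\log G/\log s\rceil$ and $\delta:=\delta_k$. Couple two valleys
$v,\tilde v$ of slope zero by Lemma~\ref{lem:valley}. They match outside a
$2G^{-3}$-hidden set $B$. Consider an algorithm with
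\[
Q\le cG^2/(s^6\log G)
\]
queries. Condition on all variables of the coupling. For small $c$,
Lemma~\ref{lem:noise} lets us couple the runs on $f_v$ and $f_{\tilde v}$ so
that their stopped transcripts agree with probability at least $0.9$.

The conditional law of the complete first run depends only on $\omega$.
By~\eqref{eq:hidden}, each of its queries lies in $B\cap\{w\ge1\}$ with
probability at most $2G^{-3}$. Likewise, each query of the second run lies in
$B\cap\{w<1\}$ with probability at most $2G^{-3}$. A common query in $B$ is of
one of these two kinds. Hence the two outputs agree with probability at least
$0.9-4/G$.

The first output $(x,y)$ is independent of $\tilde\gamma$. Thus
$|y-\tilde\gamma(x)|\le1/s$ has probability at most $4/s$. It follows that the
second run finds a point with $|\nabla f_{\tilde v}|<1/4$ with probability at
most $0.1+4/G+4/s<1/2$.

\paragraph{Rescaling.}
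Since $v_0=GW\ge0$ and $v_0(0)=0$, the two lemmas give a constant $C_0$ with
$f_v(0)-\inf f_v\le C_0$ and $|\nabla f_v|\le C_0G$. For large $G$, every
realization of $f_v/(C_0G)$ lies in $\mathcal L_2(G^{19k+9})$. Take
$G:=\lfloor1/(4C_0\eps)\rfloor$, so that its $\eps$-stationary points satisfy
$|\nabla f_v|<1/4$.

We may assume $A\le\log(1/\eps)$. Beyond that value the class only grows, and
the claimed bound changes by at most a constant factor. Put
$s:=\eps^{-C_1/A}$ with $C_1:=\max\{456,\log s_0\}$. For $A\ge5C_1$ and small
$\eps$,
\[
s_0\le s\le G^{1/4},\qquad 19k+9\le228A/C_1+28\le A .
\]
So the instances lie in $\mathcal L_2(\eps^{-A})$, and the complexity is at
least $c\,\eps^{-2+6C_1/A}/\log(1/\eps)$.

\paragraph{The corollary.}
If $f\in\mathcal L_d(L)$, then
$|\nabla f(z)-\nabla f(z')|\le\min\{2,L|z-z'|\}\le2L^\beta|z-z'|^\beta$. Thus
$f/(2L^\beta)\in\mathcal F_d^{1,\beta}$ for $L\ge1$. With $L=\eps^{-A}$, the
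accuracy becomes $\eps^{1+A\beta}/2$. Take $A=C/\sqrt\beta$. In terms of the
new accuracy, the exponent is
$(2-\sqrt\beta)/(1+C\sqrt\beta)\ge2-(2C+1)\sqrt\beta$. Enlarging the constant
absorbs the remaining factors when the accuracy is small.\qed

\section{Proofs in Section~\ref{sec:holder}}\label{app:holder}

\subsection{Proof of Lemma~\ref{lem:saw}}

\paragraph{Regularity and localization.}
Each $\zeta_i$ is a centered Gaussian of variance at most $1$. So is each
partial sum of the $\zeta_i$ divided by $\sqrt q$, because complete blocks sum
to zero. There are at most $2q^2$ such variables. With probability at least
$0.9$ they are all bounded by $\Lambda$, and then $|N|\le\Lambda$. Assume this
event. The gap is at most $C(m+\Lambda)\le Cm$.

Dilate both coordinates by $q$. The functions $\chi(t/q)$ and $q\gamma(x/q)$
have derivatives of orders $1,\dots,p+1$ bounded by $C$. Those of $S(t/q)$ are
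bounded by $C\Lambda$. For $1\le n\le p+1$, the $n$-th derivatives of $N(x/q)$
and $F_j(x/q)$ are at most $C\Lambda m^n/\sqrt q\le C\Lambda m^{n-\nu}$. This
is at most $C\Lambda$ for $n\le p$. The inequality
$[g]_\beta\le2\|g\|_\infty^{1-\beta}\|g'\|_\infty^\beta$ bounds the
$\beta$-H\"older seminorms of their $p$-th derivatives by $C\Lambda$ as well.
The chain and product rules now bound the seminorm of the $p$-th derivative of
the dilated $f_j$ by $C\Lambda$. Hence $[\nabla^pf_j]_\beta\le C\Lambda q^\nu$.

Let $t:=(y-\gamma(x))\bmod1$. If $t\notin[1/q,2/q]$, then
\[
\partial_yf_j=1+q(\Lambda-N)\Phi'(qt)+q(\Lambda+N)\Phi'(qt-2)\ge1 .
\]
If $t\in[1/q,2/q]$, then $\chi(t)=0$. Outside cell $j$ this gives
$\partial_xf_j+\gamma'\partial_yf_j=-1+\gamma'\le-1/2$, so
$|\nabla f_j|\ge1/3$.

\paragraph{Oracle values.}
All derivatives of $F_j-F_0$ vanish outside cell $j$. Near a miss, $\gamma$
cancels and $f_j=y+F_j(x)+N(x)+\text{const}$. The derivatives of this function
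at $x$ involve only $\xi_i$.

\paragraph{Unpredictability.}
Regard abscissae as points of $\R/m\Z$. Let $d_t$ be the distance from the
abscissa $x_t$ of query $t$ to those of the earlier hits, with $d_t=\infty$ if
there are none. The intervals of radius one about the hits cover every cell
that contains a hit. So the number of such cells is at most
$\sum_{\text{hits }t}\min\{d_t,2\}$. Queries with $d_t<2/q$ contribute at most
$2Q/q$ to this sum.

Assign every other query to a pair $(k,i)$. Here $k\ge0$ is least with
$d_t\ge2^{1-k}$, and $i$ is an integer nearest to $2^kx_t$, taken modulo
$m2^k$. Then $\min\{d_t,2\}\le2^{2-k}$ and $\psi(2^kx_t-i)=1$. Moreover, no
earlier hit lies in $J_{k,i}:=\{x:|2^kx-i|<1\}$. Let $n_{k,i}$ count the
queries assigned to $(k,i)$.

Fix $(k,i)$, and condition on the seed and on all variables except $U_{k,i}$.
Replies to misses, and to queries outside $J_{k,i}$, do not depend on
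$U_{k,i}$. So the run follows one fixed sequence of queries until its first hit
in $J_{k,i}$. Let $\pi_t$ be the probability that it reaches step $t$ of this
sequence.

If step $t$ is assigned to $(k,i)$, the values of $U_{k,i}$ that make it a hit
have probability at most $CK2^k/q$. Put $\vartheta:=1/(40(K+1))$. When
$\pi_t\ge\vartheta$, this probability is at most $CK2^k\pi_t/(q\vartheta)$.
Since $\pi_t$ is nonincreasing, the run reaches any step with
$\pi_t<\vartheta$ with probability less than $\vartheta$. So the expected
number of hits assigned to $(k,i)$ is at most
$CK2^k\,\E n_{k,i}/(q\vartheta)+\vartheta$.

There are $m2^k$ pairs at level $k$, and $\sum n_{k,i}\le Q$. Summing with the
weights $2^{2-k}$ bounds the expected number of cells by
\[
\frac{2Q}q+\frac{CKQ}{q\vartheta}+4\vartheta m(K+1)
\le\frac{CK^2Q}q+\frac m{10}.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:holder}}

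Consider an algorithm with $Q\le cmq/K^2$ queries, and fix $j\in[m]$. Stop it,
before answering, at its first hit in cell $j$ or when its number of queries
in that cell exceeds $q/100$. We compare the stopped runs on $f_0$ and $f_j$.

Condition on the seed, on $\gamma$, and on the noise outside cell $j$. By
Lemma~\ref{lem:saw}, the runs differ only through at most $q/100$ adaptively
chosen variables $\xi_i$ with $i\in\mathcal I_j$. Each block of these is a
standard Gaussian vector conditioned on its sum. That sum is $0$ for $f_0$ and
$\sqrt q$ for $f_j$. After $t$ entries of a block have been read, a new entry
has variance $1-1/(q-t)$, and its two conditional means differ by
$\sqrt q/(q-t)$. It contributes divergence
\[
\frac q{2(q-t)(q-t-1)}\le\frac2q .
\]
By the chain rule and Pinsker's inequality, the stopped runs are within total
variation distance $0.1$.

The probability that the output on $f_j$ lies in cell $j$ is therefore at most
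$0.1$ plus the probability that the run on $f_0$ is stopped or has its output
in cell $j$. Averaged over $j$, this is at most
\[
0.1+\Big(\frac{CK^2Q}{mq}+0.1\Big)+\frac{100Q}{mq}+\frac1m<0.3
\]
for small $c$ and large $m$.

Rescale by Lemma~\ref{lem:norm} with $M=C\Lambda q^\nu$ and $\Delta=Cm$. Let
$m$ be the largest integer with $3M^{1/\nu}\Delta^{1-1/\nu}\le1/\eps$. By
Lemma~\ref{lem:saw}, a correct algorithm has its output in cell $j$ with
probability at least $0.9\cdot\frac12>0.3$. So it needs more than
$cmq/K^2\ge cm^{2\nu+1}/K^2$ queries. Here $K\asymp\log(1/\eps)$ and
$1/\eps\asymp K^{1/(2\nu)}m^{2\nu+1-1/\nu}$. Finally,
\[
\frac{2\nu+1}{2\nu+1-1/\nu}=1+\frac1{(2\nu-1)(\nu+1)}\le2\nu ,
\]
which gives the stated exponent and at most three powers of the logarithm.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Invariant.}
We maintain a rectangle $R$, a point $z\in R$, and a number $e$ such that
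\[
\Psi(u):=f(u)-f(z)+e|u-z|>0\qquad\text{for all }u\in\partial R .
\]
By the gap bound, this holds for $R=[-5/\eps,5/\eps]^2$, $z=0$ and $e=\eps/4$.
We run $n=\lceil C\lambda\rceil$ rounds and put $\eta:=\eps/(52n)$.

Let $a$ be the length of the longer side of $R$, and take the two cuts that
trisect it. On them, compute a continuous $\widehat\Psi$ with
$\Psi\le\widehat\Psi\le\Psi+2\eta a$. Let $z'$ minimize $\widehat\Psi$ if its
minimum is negative, and let $z'=z$ otherwise. Then $\Psi(z')\le0$, and
$\Psi\ge\Psi(z')-2\eta a$ on the cuts.

Keep two thirds of $R$ so that $z'$ is retained and is at distance at least
$a/6$ from the new side. Replace $(z,e)$ by $(z',e+13\eta)$. By the triangle
inequality, the new function is at least
\[
\Psi(u)-\Psi(z')+13\eta|u-z'|.
\]
This is positive both on the old boundary and on the new side.

\paragraph{Terminal output.}
At the end, $e=\eps/2$ and $R$ has diameter less than $\eps/(2L)$. Since
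$\Psi(z)=0$, the minimum of $\Psi$ over $R$ is attained in the interior. At
that point $|\nabla f|\le\eps/2$. Hence $|\nabla f(z)|<\eps$.

\paragraph{Query budget.}
As $f$ is $1$-Lipschitz, it suffices to know $f(u)-f(z)$ within $\eta a/2$ on
a net of $O(1/\eta)$ points of the cuts. With function values, the total cost
is $O(n/\eta)=O(\eps^{-1}\lambda^2)$.

With gradients, take for each cut a path of length at most $3a$ that starts at
$z$ and then traverses the cut. The required numbers are partial line
integrals along this path. Sample $C\eta^{-2}\log(n/\eta)$ uniform points on
it. By Hoeffding's inequality and a union bound, all estimates in the round
are accurate with probability at least $1-1/(2n)$. This uses only that the
replies are bounded and unbiased. The total cost is
$O(\eps^{-2}\lambda^4)$.\qed

\end{document}
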